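# Moment recovery and escape to infinity in Huber-energy measure quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which moments of a probability law are reproduced by its optimal $Q$-point energy quantizers (support points) as $Q\to\infty$. Convergence in the energy distance only guarantees the moments of order below $1/2$. We prove that, in every dimension, a target with a finite moment of order $s$ has its moments recovered up to order $s$ when $1/2\le s\le2$, and up to order $4-4/s$ when $s\ge2$. We then construct targets showing that no larger order is valid in all dimensions. In particular, four moments of a compactly supported law are always recovered, while there is a law on the unit ball of $\mathbb R^{13}$ whose optimal quantizers have unbounded fifth absolute moments. The optimal points of a law on the unit ball lie within distance $o(Q^{1/4})$ of it, and the exponent $1/4$ cannot be lowered. For Huber-energy kernels with a fixed parameter $a>0$ this polynomial escape does not occur.

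## 1 Introduction

### 1.1 Motivation

Turinici [T] approximates a measure on $\mathbb R^N$ by $Q$ Dirac masses, minimizing the distance generated by a Huber-energy kernel
$$h_{r,a}(x,y)=(a^2+|x-y|^2)^{r/2}-a^r,\qquad a\ge0,\quad 0<r<2 .$$
The main case is the energy kernel $h_{1,0}=|x-y|$. The existence theory of [T] shows that for fixed $Q$ no point escapes to infinity. Its appendix "Remarks concerning the moments" adds, without proof, that the mean is recovered as $Q\to\infty$.

We ask how far these two statements can be improved. How far from the target can an optimal point lie, and which moments converge? The questions are linked, since one point at distance $\rho$ contributes $\rho^p/Q$ to the moment of order $p$.

For the energy kernel, uniform weights and a target with a finite moment of order $s$, both answers are given by the critical order
$$p^\star(s)=\begin{cases}s,&1/2\le s\le2,\\ 4-4/s,&2\le s\le\infty,\end{cases}\tag{1}$$
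where $s=\infty$ stands for compact support. Section 2 proves that moments converge up to order $p^\star(s)$ inclusive. Section 3 contains the main construction, which shows that (1) is optimal.

Note that $p^\star(s)<s$ for every $s>2$. Thus the globally optimal quantizer can fail to reproduce a moment that an i.i.d. sample reproduces almost surely. Section 4 treats the kernels with $a>0$.

### 1.2 Relationship with the literature

#### 1.2.1 Vector quantization

In Euclidean vector quantization, projecting the points on the closed convex hull of the support never increases the error [GL]. The radius of optimal quantizers is therefore studied for unbounded targets [PS]. The projection argument fails for the energy distance, because the points repel each other.

#### 1.2.2 Support points and the energy distance

Fornasier and Hütter [FH] and Mak and Joseph [MJ] proved that optimal energy quantizers converge weakly to the target. The energy distance controls the moments of order below $1/2$; see [FH], [MD] and [RSW, Proposition A.2]. Sharp decay rates of the distance for Ahlfors regular targets are given in [CFFM]. These estimates do not reach the mean, which is not continuous for the energy distance.

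The closest work to our construction is that of Li [L], who gives examples where optimal points leave a convex support. We know of no earlier compactly supported target whose optimal points are unbounded in $Q$, and of no earlier determination of a critical order.

#### 1.2.3 Origin of the techniques

In odd dimension, $|x|$ is a multiple of the fundamental solution of a power of the Laplacian. Lemma 3 is in the spirit of the weighted inequalities of Mayboroda and Maz'ya [MM] for such operators, although its proof is algebraic. Lemma 5 uses averaging over balls and integrality of point counts, as in discrepancy theory [BC]. Local moment matching is standard in particle methods and in kernel quadrature; see for instance [HOL].

## 2 Recovery of the moments

### 2.1 Notations

Let $\mathcal P_s$ be the set of probability laws on $\mathbb R^N$ with $M_s(\mu):=\int|x|^s d\mu<\infty$, and $\mathcal P_\infty$ the set of compactly supported laws. We write $W_s$ for the Wasserstein distance, $B(x,t)$ for the open ball, and $S_L$ for the uniform law on the sphere $|x|=L$. We fix a smooth radial function $\varphi:\mathbb R^N\to[0,1]$, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Positive constants $c,C$ may change from line to line.

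Sections 2 and 3 concern the energy kernel. Put
$$k(x,y)=\tfrac12\big(|x|+|y|-|x-y|\big),\qquad \|\sigma\|^2=\iint k\,d\sigma\,d\sigma,\qquad d(\mu,\nu)=\|\mu-\nu\| .$$
The potential of a signed measure with finite first moment is $U^\sigma(x)=\int|x-y|\,\sigma(dy)$. If two such measures $\sigma,\tau$ have total mass zero, then $\|\sigma\|^2=-\frac12\int U^\sigma d\sigma$ and
$$\|\sigma-\tau\|^2=\|\sigma\|^2+\int U^\sigma d\tau+\|\tau\|^2 .\tag{2}$$

An *optimal $Q$-quantizer* of $\mu$ is a measure $\nu=\frac1Q\sum_{q=1}^Q\delta_{x_q}$ minimizing $d(\mu,\nu)$ over all $x_1,\dots,x_Q\in\mathbb R^N$. For the distance generated by $h_{r,a}$, one exists for every $Q$ and every $\mu\in\mathcal P_{r/2}$ [T, Section 2.3]. Its *radius* is $\rho(\nu)=\max_q|x_q|$.

**Definition 1 (moment recovery).** The moments of $\mu$ are *recovered up to order $p$* if $\mu\in\mathcal P_p$ and
$$\int f\,d\nu_Q\to\int f\,d\mu$$
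for every choice of optimal $Q$-quantizers $\nu_Q$ and every continuous $f$ with $|f(x)|\le C(1+|x|^p)$.

### 2.2 Two consequences of optimality

Let $\nu$ be an optimal $Q$-quantizer of $\mu$. Set $\sigma=\mu-\nu$ and $T(R)=\nu(|x|>R)$. When $\mu\in\mathcal P_2$ we also use the discrepancy for the *squared* kernel,
$$\varepsilon=\Big(\iint k^2\,d\sigma\,d\sigma\Big)^{1/2}.$$

**Lemma 2 (tails).** If $\mu\in\mathcal P_{1/2}$, then for all $R>0$,
$$T(R)\le7\int\min(1,|z|^2/R^2)\,\mu(dz).\tag{3}$$
If $\mu\in\mathcal P_2$ and $0<L\le R/4$, then
$$T(R)\le C_N\frac{L\varepsilon}{R^2}+7\int_{|z|>L}\min(1,|z|^2/R^2)\,\mu(dz).\tag{4}$$

*Proof.* See Section B.1. ∎

Although $\nu$ is optimized for $k$, it is also accurate for the faster-growing kernel $k^2$.

**Lemma 3 (weighted estimate).** If $\mu\in\mathcal P_2$ and the origin is one of the points of $\nu$, then
$$\varepsilon^2+\frac12\Big|\int x\,d\sigma\Big|^2\le\frac{W_2(\mu,\nu)}{Q}\Big(M_2(\mu)^{1/2}+M_2(\nu)^{1/2}\Big).$$

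*Proof.* See Section B.2. ∎

### 2.3 The moments that are always recovered

**Proposition 4 (recovery).** Let $N\ge1$, $s\in[1/2,\infty]$ and $\mu\in\mathcal P_s$. The moments of $\mu$ are recovered up to order $p^\star(s)$, and every sequence of optimal quantizers satisfies
$$\rho(\nu_Q)=o\big(Q^{1/p^\star(s)}\big).$$
If $s\ge2$, the means of $\nu_Q$ and $\mu$ differ by $o(Q^{-1/2})$.

*Proof.* See Section B.3. ∎

The case $s=1$ proves the assertion of [T] about the mean, for every target that has one.

## 3 Escape to infinity and optimality of the critical order

We need to locate the global minimizers of a nonconvex function. We will build a target and a reference configuration with two properties. No configuration inside a large ball is better than the reference, but the reference is improved by sending one point outside that ball. Every global minimizer must then leave the ball.

### 3.1 Construction for one value of $Q$

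The first lemma shows that the last term in (2) holds a separated configuration in place.

**Lemma 5 (matching).** Let $\omega=\sum_{q=1}^Q\delta_{y_q}$ and $\omega'=\sum_{q=1}^Q\delta_{x_q}$. Suppose any two of the $y_q$ coincide or are at distance at least $\ell$. After relabeling the $x_q$,
$$\sum_q\min(|x_q-y_q|,\ell)\le C_N\|\omega'-\omega\|^2 .$$

*Proof.* See Section B.4. ∎

Next we need a potential that is very flat at the unit sphere and becomes negative only far away.

**Lemma 6 (a radial potential).** Let $N=2m-1\ge5$ with $m$ an integer, and let $L_0\in(1,2]$. There are constants $c,C>0$ and $\Lambda\ge2$, depending only on $N$ and $L_0$, with the following property. For all $R\ge L\ge L_0$ there is a function
$$F(x)=\frac{U^{S_L}(x)-|x|}{L}+b_0+\sum_{j=1}^{m-1}b_j|x|^{1-2j},\qquad|x|\ge1,\tag{5}$$
with real coefficients $b_j$, such that:

1. $F\ge0$ for $1\le|x|\le R$;
2. $F\le-cL/R$ for $|x|=\Lambda R$;
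3. $|\nabla^jF(x)|\le C(|x|-1)^{m-1-j}$ for $1<|x|<L_0$ and $0\le j\le2m$.

*Proof.* See Section B.5. ∎

The flatness allows us to multiply $F$ by a large amplitude $A$ without releasing points placed on a fine grid near the sphere.

**Lemma 7 (forcing a distant point).** Let $N,m,L_0$ be as in Lemma 6. Let $\mu_0$ be a law with finitely many atoms, all in $B(0,1)$, and rational weights. There are $\eta,c_\star>0$ such that the following holds for all small $\ell>0$.

Put $A=\eta\ell^{2-m}$. Take any $L\in[L_0,c_\star^2A]$ and any integer $Q_0\ge1$ for which $Q_0\mu_0$ has integer weights. Then there are a set $\mathcal Z\subset B(0,L_0)$ of $n\asymp\ell^{1-N}$ points and numbers $\beta_z\in[-1,1]$ such that, with $Q=Q_0+n$,
$$\mu=\frac1Q\Big(Q_0\mu_0+\sum_{z\in\mathcal Z}(1+\beta_z)\delta_z+\frac AL\,S_L\Big)\tag{6}$$
is a probability law, and every optimal $Q$-quantizer of $\mu$ has radius larger than $c_\star\sqrt{AL}$.

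*Proof.* See Section B.6. ∎

### 3.2 One target for infinitely many $Q$

**Proposition 8 (escape to infinity).** Let $N\ge5$ be odd and let $\frac{2(N-1)}{N-3}<s\le\infty$. Put
$$\kappa(N,s)=\frac{1}{4(N-1)}\Big(N-3+\frac{N+1}{s-1}\Big).$$
There is a law $\mu\in\mathcal P_s$ such that, for every $\kappa'<\kappa(N,s)$, there are infinitely many $Q$ for which **every** optimal $Q$-quantizer of $\mu$ has radius larger than $Q^{\kappa'}$.

For $s<\infty$, such laws form a residual subset of $(\mathcal P_s,W_s)$. For $s=\infty$, they are residual among the laws on the closed unit ball, with the metric $W_1$.

*Proof.* See Section B.7. ∎

**Corollary 9 (the critical order).** Let $s\in[1/2,\infty]$ and $p>0$. Moments are recovered up to order $p$ for all $N$ and all $\mu\in\mathcal P_s$ **if and only if** $p\le p^\star(s)$. When $p>p^\star(s)$, there are $N$ and $\mu\in\mathcal P_s$ such that $\sup_QM_p(\nu_Q)=\infty$ for every choice of optimal quantizers.

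*Proof.* Sufficiency is Proposition 4. Let $p>p^\star(s)$.

If $s\le2$, take $\mu\in\mathcal P_s\setminus\mathcal P_p$. Weak convergence (Appendix A) gives $M_p(\nu_Q)\to\infty$.

If $s>2$, Proposition 8 applies for all large odd $N$, and
$$\lim_{N\to\infty}\kappa(N,s)=\frac{s}{4(s-1)}=\frac1{p^\star(s)}.$$
Choose $N$ and $\kappa'$ with $1/p<\kappa'<\kappa(N,s)$. Then $M_p(\nu_Q)\ge Q^{p\kappa'-1}$ for infinitely many $Q$. ∎

**Example 10.** For laws on the unit ball, $\kappa(N,\infty)=\frac14-\frac1{2(N-1)}$. In $\mathbb R^5$ optimal points can thus reach distance $Q^{1/8-o(1)}$. In $\mathbb R^{13}$ the exponent is $5/24>1/5$, so the fifth absolute moments can be unbounded.

For finite $s$, the inequality $\kappa(N,s)>1/s$ is equivalent to
$$(s-2)\big((N-3)s-2(N-1)\big)>0,$$
so it holds throughout the range of Proposition 8. For instance, a Baire-generic law on $\mathbb R^7$ with finite fourth moment has optimal quantizers with unbounded fourth moments.

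## 4 Further theoretical results: the role of the Huber parameter

In [T] the parameter $a>0$ serves to stabilize gradient methods. It also changes the asymptotic behavior of the minimizers.

**Proposition 11 (no polynomial escape for $a>0$).** Fix $a>0$, $0<r<2$ and $N\ge1$, and quantize with the kernel $h_{r,a}$. If $\mu$ has finite moments of all orders, then they are all recovered, and $\rho(\nu_Q)=O(Q^\theta)$ for every $\theta>0$.

*Proof.* See Section B.8. ∎

By Example 10, both conclusions fail for $h_{1,0}$, even for compactly supported targets.

## 5 Conclusions

Across all dimensions, optimal energy quantization recovers moments exactly up to the order $p^\star(s)$. For compactly supported targets, the confinement proved in [T] for each $Q$ improves to a radius $o(Q^{1/4})$, and to no smaller power of $Q$.

We have not determined the best exponent in a fixed dimension, nor whether escape occurs for $N=2,3,4$. The construction does not cover targets with regular densities, or the kernels $h_{r,0}$ with $r\ne1$.

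## A Appendix: Hilbert space embedding

We collect some standard facts. Start from
$$(a^2+t)^{r/2}-a^r=c_r\int_0^\infty(1-e^{-ut})e^{-a^2u}u^{-1-r/2}\,du .$$
Taking Fourier transforms of the Gaussians gives $h_{r,a}(x,y)=\int|e^{i\xi\cdot x}-e^{i\xi\cdot y}|^2\lambda(\xi)\,d\xi$, where
$$\lambda(\xi)=c\int_0^\infty e^{-|\xi|^2/(4u)-a^2u}\,u^{-1-(N+r)/2}\,du>0 .$$
For $a=0$, $\lambda$ is a multiple of $|\xi|^{-N-r}$. For $a>0$, we have $\lambda\ge c|\xi|^{-N-r}$ on the unit ball, and $\int|\xi|^{2j}\lambda<\infty$ for all $j\ge1$.

Let $\Phi(x)\in L^2(\lambda)$ be the function $\xi\mapsto e^{i\xi\cdot x}-1$. Then $\|\Phi(x)-\Phi(y)\|^2=h_{r,a}(x,y)\le|x-y|^r$, and
$$d(\mu,\nu)=\Big\|\int\Phi\,d(\mu-\nu)\Big\|_{L^2(\lambda)} .$$
For the energy kernel, $\langle\Phi(x),\Phi(y)\rangle=k(x,y)$ and $d^2\le W_1$.

**Test functions.** For $f(x)=\int(e^{i\xi\cdot x}-1)\hat f(\xi)\,d\xi$ with $\hat f$ integrable, put $[f]^2=\int|\hat f|^2/\lambda$. The Cauchy–Schwarz inequality, in one and in two frequency variables, gives for $\sigma=\mu-\nu$
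$$\Big|\int f\,d\sigma\Big|\le[f]\,d(\mu,\nu),\qquad \Big|\int f_1f_2\,d\sigma\Big|\le[f_1][f_2]\,\varepsilon .\tag{7}$$
The second inequality is for the energy kernel and $\mu,\nu\in\mathcal P_2$. For this kernel $[f]$ is a multiple of the $\dot H^{(N+1)/2}$ seminorm. Hence, if $f\in C_c^\infty(B(0,2))$ and $f(0)=0$,
$$[f(\cdot/L)]=L^{-1/2}[f]\le C_NL^{-1/2}\|f\|_{C^{N+1}} .\tag{8}$$

**Weak convergence.** Let $\mu\in\mathcal P_{r/2}$. Comparison with an i.i.d. sample and the law of large numbers in $L^2(\lambda)$ give $d(\mu,\nu_Q)\to0$. Every subsequence therefore has a further subsequence whose characteristic functions converge almost everywhere to that of $\mu$. Testing against Schwartz functions shows that $\nu_Q\to\mu$ weakly, as in [FH, MJ].

Write $T_Q(R)=\nu_Q(|x|>R)$. Since $p\int_K^\infty R^{p-1}T_Q\,dR=\int(|x|^p-K^p)_+\,d\nu_Q$, the condition
$$\lim_{K\to\infty}\limsup_{Q\to\infty}\int_K^\infty R^{p-1}T_Q(R)\,dR=0\tag{9}$$
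implies both the convergence in Definition 1 and $\rho(\nu_Q)^p/Q\to0$. Condition (9) is unchanged if the $\nu_Q$ are translated by a bounded sequence of vectors.

## B Proofs

### B.1 Proof of Lemma 2

As a function of one point $x=x_q$, the quantity $Q\,d(\mu,\nu)^2$ equals a constant plus
$$\int(|x-z|-|z|)\,\mu(dz)-\frac1Q\sum_{j\ne q}|x-x_j| .$$
For $x\neq0$ put $\theta_x=x/|x|$ and
$$b(x,z)=1-\theta_x\cdot\frac{x-z}{|x-z|}\quad(z\ne x),\qquad b(x,x)=2 .$$
The right derivative of $t\mapsto|x-t\theta_x-z|$ at $0$ is $b(x,z)-1$. Moving $x_q\ne0$ toward the origin cannot lower the distance, so
$$\int b(x_q,z)\,\mu(dz)\ge\frac1Q\Big(1+\sum_{j\ne q}b(x_q,x_j)\Big).\tag{10}$$

Let $I=\{q:|x_q|>R\}$, which we may assume nonempty. We have $b\ge0$ and $b(x,y)+b(y,x)\ge2-|\theta_x-\theta_y|$. The average of $|\theta_{x_q}-\theta_{x_j}|^2$ over $I\times I$ is at most $2$. Hence
$$\sum_{q\in I}\Big(1+\sum_{j\in I\setminus\{q\}}b(x_q,x_j)\Big)\ge\sum_{q,j\in I}\Big(1-\frac{|\theta_{x_q}-\theta_{x_j}|}2\Big)\ge(1-2^{-1/2})|I|^2 .$$

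Let $\chi=0$ for the proof of (3), and $\chi=\varphi(\cdot/L)^2$ for the proof of (4). In both cases $\chi$ vanishes at the points indexed by $I$. Average (10) over $I$, keeping the fraction $\chi(x_j)$ of each term with $j\notin I$. We find a point $x$ with $|x|>R$ such that
$$(1-2^{-1/2})\,T(R)\le\int b(x,\cdot)\chi\,d\sigma+\int b(x,\cdot)(1-\chi)\,d\mu .\tag{11}$$

If $|z|<|x|$, the angle between $x$ and $x-z$ is acute and its sine is at most $|z|/|x|$, so $b(x,z)\le|z|^2/|x|^2$. Thus $b(x,z)\le2\min(1,|z|^2/R^2)$ for all $z$. Since $2/(1-2^{-1/2})<7$, this gives (3) and the last term of (4).

Let $\Pi$ be the projection orthogonal to $\theta=\theta_x$. For $|z|\le|x|/2$, the identity $1-\cos=\sin^2/(1+\cos)$ reads
$$b(x,z)=\frac{|\Pi z|^2}{|x|^2}H\Big(\frac z{|x|}\Big),\qquad H(u)=\frac1{|\theta-u|\,(|\theta-u|+1-\theta\cdot u)} .$$
The derivatives of $H$ on $|u|\le1/2$ are bounded uniformly in $\theta$. Put $f_i(u)=(\Pi u)_i\varphi(u)$ and $\tilde f_i(u)=f_i(u)H(Lu/|x|)$. These functions vanish at $0$ and have $C^{N+1}$ norms at most $C_N$. Moreover
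$$b(x,z)\chi(z)=\frac{L^2}{|x|^2}\sum_{i=1}^Nf_i(z/L)\tilde f_i(z/L).$$
By (7) and (8), the first integral in (11) is at most $C_NL\varepsilon/R^2$. ∎

### B.2 Proof of Lemma 3

Put $u(x)=U^\sigma(x)-U^\sigma(0)=-2\int k(x,y)\,\sigma(dy)$. A direct computation gives
$$(|x|+|y|)\,k(x,y)=k(x,y)^2+\tfrac12|x||y|+\tfrac12\,x\cdot y .$$
Integrating against $\sigma\otimes\sigma$ and using symmetry, we obtain
$$-\int|x|\,u\,d\sigma=\varepsilon^2+\frac12\Big(\int|x|\,d\sigma\Big)^2+\frac12\Big|\int x\,d\sigma\Big|^2 .\tag{12}$$

Apply (2) with $\tau=(\delta_y-\delta_{x_q})/Q$. Optimality gives $Qu(y)\ge Qu(x_q)-|y-x_q|$ for all $y$ and $q$. The function
$$G(y)=\max_q\big(Qu(x_q)-|y-x_q|\big)$$
is therefore $1$-Lipschitz, is at most $Qu$, and equals $Qu$ at each $x_q$. In particular $G(0)=0$. Since $\mu\ge0$,
$$-\int|x|\,u\,d\sigma\le-\frac1Q\int|x|\,G\,d\sigma .$$
Finally, $\big||x|G(x)-|y|G(y)\big|\le(|x|+|y|)\,|x-y|$. Integrate this against an optimal $W_2$ coupling, apply Cauchy–Schwarz, and combine with (12). ∎

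### B.3 Proof of Proposition 4

We verify (9) for $p=p^\star(s)$. For $s<2$ it follows from (3), because
$$\int_0^\infty R^{s-1}\min(1,|z|^2/R^2)\,dR=C_s|z|^s .$$

Let $s\ge2$. Let $z_Q$ be a point of $\nu_Q$ nearest to the origin. By weak convergence the $z_Q$ are bounded. For each $Q$ translate both measures by $-z_Q$, so that Lemma 3 applies. From now on $T_Q$, $\varepsilon_Q$, the radius $\rho_Q$ and the second moment $D_Q$ of the quantizer refer to the translated measures.

Put $Z=|Y|+\sup_Q|z_Q|$ with $Y\sim\mu$. From (4),
$$T_Q(R)\le CR^{-2}\big(L\varepsilon_Q+\mathbb E[Z^2;Z>L]\big)\qquad(R\ge4L),\tag{13}$$
$$T_Q(R)\le C\big(\varepsilon_Q/R+\mathbb P(Z>R/4)\big)\qquad(R>0).\tag{14}$$
We will use that $T_Q\ge1/Q$ on $(0,\rho_Q)$ and $T_Q=0$ beyond.

**Order two.** By (3), $\rho_Q\le C\sqrt Q$. By Lemma 3, $\varepsilon_Q^2\le C(1+D_Q)/Q$. Integrating (14) gives
$$D_Q=2\int_0^{\rho_Q}R\,T_Q\,dR\le C(1+\varepsilon_Q\rho_Q)\le C\sqrt{1+D_Q}.$$
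So $D_Q$ is bounded and $\varepsilon_Q=O(Q^{-1/2})$.

For each fixed $L$, (13) now gives $\limsup_Q\rho_Q^2/Q\le C\,\mathbb E[Z^2;Z>L]$. Letting $L\to\infty$, we get $\rho_Q=o(\sqrt Q)$, hence $\varepsilon_Q\rho_Q\to0$. Integrating (14) from $K$ to $\rho_Q$ proves (9) for $p=2$.

It follows that $W_2(\mu,\nu_Q)\to0$. A second use of Lemma 3 gives the claim on the means, together with
$$\varepsilon_Q=o(Q^{-1/2}).$$

**The case $2<s<\infty$.** Here $2<p<s$. Put
$$L=(\varepsilon_Q+1/Q)^{-1/(s-1)},\qquad E_Q=L^{2-s}=o\big(Q^{-\frac{s-2}{2(s-1)}}\big)=o(Q^{2/p-1}).$$
Use (14) for $R\le4L$ and (13) for $R\ge4L$. This gives
$$T_Q(R)\le C\big(R^{-s}+E_QR^{-2}\big)\qquad(R>0).$$
Hence $\rho_Q\le C\big(Q^{1/s}+(QE_Q)^{1/2}\big)=O(Q^{1/p})$, and
$$\int_K^\infty R^{p-1}T_Q\,dR\le CK^{p-s}+CE_Q\,\rho_Q^{p-2}=CK^{p-s}+o(1).$$

**The case $s=\infty$.** Fix $L$ larger than the essential supremum of $Z$. Then $T_Q(R)\le C\varepsilon_QR^{-2}$ for $R\ge4L$, so $\rho_Q=O(Q^{1/4})$. For $K\ge4L$ we get $\int_K^\infty R^3T_Q\,dR\le C\varepsilon_Q\rho_Q^2\to0$. ∎

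### B.4 Proof of Lemma 5

Write $\omega=\sum_in_i\delta_{z_i}$ with distinct $z_i$, and put
$$D_i(t)=\big(n_i-\omega'(B(z_i,t))\big)_+ .$$
The balls $B(z_i,\ell/2)$ are disjoint. Match the copies of $z_i$ to the points of $\omega'$ in its ball, nearest first, until one of the two lists is exhausted. Complete the matching arbitrarily. For $t\le\ell/2$, at most $\sum_iD_i(t)$ pairs are at distance $t$ or more. Thus
$$\sum_q\min(|x_q-y_q|,\ell)\le2\sum_i\int_0^{\ell/2}D_i(t)\,dt .\tag{15}$$

Let $\varphi_{z,t}(x)=\varphi((x-z)/t)$. The integral $t^{-N}\int(\varphi_{z,t}(x)-\varphi_{z,t}(y))^2dz$ depends only on $|x-y|/t$ and is at most $C\min(1,|x-y|^2/t^2)$. Its integral over $t>0$ is therefore a positive multiple of $|x-y|$. Since $\omega-\omega'$ has mass zero, it follows that
$$\|\omega-\omega'\|^2=c_N\int_0^\infty\!\!\int_{\mathbb R^N}\Big(\int\varphi_{z,t}\,d(\omega-\omega')\Big)^2dz\,\frac{dt}{t^N}.$$

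For $z\in B(z_i,t)$ the innermost integral is at least $n_i-\omega'(B(z_i,3t))$. These balls are disjoint for $t\le\ell/6$. Therefore
$$\|\omega-\omega'\|^2\ge c\sum_i\int_0^{\ell/6}D_i(3t)^2\,dt .$$
The $D_i$ take integer values, so $D_i^2\ge D_i$. The lemma now follows from (15). ∎

### B.5 Proof of Lemma 6

Recall that $\Delta|x|^\alpha=\alpha(\alpha+N-2)|x|^{\alpha-2}$. For $0\le j\le m-1$, the function $\Delta^j|x|$ is thus a nonzero multiple of $|x|^{1-2j}$, and the last of these powers is $|x|^{2-N}$. Consequently
$$\Delta^m|x|=\gamma\,\delta_0\ \text{ with }\gamma\ne0,\qquad \Delta^m|x|^{1-2j}=0\ \text{ for }x\ne0,\ 0\le j\le m-1 .\tag{16}$$

**The potential of a sphere.** Write $U^{S_1}(x)=\psi(|x|^2)$. In the open unit ball, $U^{S_1}$ is analytic, radial and annihilated by $\Delta^m$. Hence $\psi$ is a polynomial of degree at most $m-1$ on $[0,1]$, with $\psi(0)=1$. For unit vectors $e,e'$ we have $|te-e'|=|e-te'|$, which gives $\psi(t)=\sqrt t\,\psi(1/t)$.

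The derivatives of $|x|$ of order $j\le N-1$ are $O(|x|^{1-j})$, so their translates are uniformly integrable on the sphere. Thus $\psi\in C^{2m-2}([0,\infty))$.

For $t>1$, $\psi^{(m)}(t)$ equals $t^{1/2-m}$ times a polynomial of degree at most $m-1$ in $1/t$. Since $\psi^{(m)}$ is of class $C^{m-2}$ and vanishes on $[0,1]$, this polynomial has a zero of order $m-1$ at $1$. Its constant term is $\prod_{j=0}^{m-1}(\frac12-j)$. Therefore
$$\psi^{(m)}(t)=(-1)^{m-1}\gamma_1\,t^{1/2-m}(1-1/t)_+^{m-1},\qquad\gamma_1>0 .\tag{17}$$

**A nonnegative potential.** Put $y=|x|^{-2}\in(0,1]$ and
$$\Xi(y)=\frac{\psi(L^2y)-1}{y}=L^2\int_0^1\psi'(L^2ty)\,dt .$$
Since $U^{S_L}(x)=|x|\,\psi(L^2y)$, we have $U^{S_L}(x)-|x|=\Xi(y)/|x|$. By (17),
$$\Xi^{(m-1)}(y)=(-1)^{m-1}\gamma_1L\,y^{1/2-m}J(L^2y),\qquad J(u)=\int_0^1t^{-1/2}\Big(1-\frac1{ut}\Big)_+^{m-1}dt .$$
The function $J$ is nondecreasing and at most $2$. It vanishes for $u\le1$ and is positive for $u>1$.

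Let $P$ be the Taylor polynomial of $\Xi$ of degree $m-2$ at $y=1$. Near that point $\psi(L^2y)=L\sqrt y\,\psi(1/(L^2y))$, so the coefficients of $P$ are $O(L)$. Taylor's formula gives
$$v(x):=\frac{\Xi(y)-P(y)}{L|x|}=\frac{\gamma_1}{(m-2)!\,|x|}\int_y^1(t-y)^{m-2}\,t^{1/2-m}J(L^2t)\,dt .\tag{18}$$

We claim that
$$c_1(1-y)^{m-1}\min(1,L/|x|)\le v(x)\le CL/|x| .\tag{19}$$
The integral in (18) is at most $2\int_{L^{-2}}^1t^{-3/2}dt\le4L$, which proves the upper bound. For the lower bound, let $t_0=\max(y,L^{-2})$.

- If $t_0\le1/4$, integrate over $[2t_0,4t_0]$ only. This gives at least $c\,t_0^{-1/2}=c\min(|x|,L)$.
- If $t_0>1/4$, integrate over $[y+(1-y)/L_0,\,1]$ only. There $L^2t\ge L_0$ and $t-y\ge(1-y)/L_0$. This gives at least $c(1-y)^{m-1}$, which suffices because $\min(|x|,L)<2$.

**The change of sign.** Define
$$w(x)=\int_{1/|x|}^1(1-t^2)^{m-2}dt,\qquad F=v-c_1\frac LR\,w .$$
The function $w$ is a combination of $1,|x|^{-1},|x|^{-3},\dots,|x|^{3-2m}$, so $F$ has the form (5).

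We have $0\le w\le(1-y)^{m-1}$, and $w\ge c_2>0$ for $|x|\ge2$. Item 1 follows from (19) and $R\ge L$. At $|x|=\Lambda R$ we get $F\le(C/\Lambda-c_1c_2)L/R$, which is item 2 for large $\Lambda$.

For $1\le|x|<L_0$, the function $U^{S_L}/L=\psi(|x|^2/L^2)$ is a polynomial with bounded coefficients. In this region $F$ is therefore a combination of a fixed finite set of powers of $|x|$, with coefficients bounded uniformly in $L$ and $R$. By (18) and the definition of $w$, it vanishes to order at least $m-1$ at $|x|=1$. Item 3 follows from Taylor's formula. ∎

### B.6 Proof of Lemma 7

The constants $c,C$ below depend only on $N$ and $L_0$. We choose $\eta$ in Step 3 and $c_\star$ in Step 4. Put $R=c_\star\sqrt{AL}$. The hypothesis on $L$ gives $R\ge L$, so Lemma 6 provides a function $F$.

Tile $\mathbb R^N$ by half-open cubes of side $(N+2)\ell$, each containing $(N+2)^N$ points of $\ell\mathbb Z^N$. Keep the cubes that meet the shell
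$$\Sigma=\{1+\ell\le|x|\le1+2\ell\},$$
and let $\mathcal Z$ be the set of their lattice points. Then $n=|\mathcal Z|\asymp\ell^{1-N}$. The $\ell$-neighborhood of $\mathcal Z$ lies within $C_1\ell$ of the unit sphere, where $C_1\ge2$ depends only on $N$. We take $\ell$ so small that $1+C_1\ell<L_0$ and that the support of
$$\omega=Q_0\mu_0+\sum_{z\in\mathcal Z}\delta_z$$
is $\ell$-separated.

**Step 1: a potential generated on the shell and on one sphere.** Let $\chi$ be smooth and radial with values in $[0,1]$. Take it equal to $0$ for $|x|\le1+\ell$ and to $1$ for $|x|\ge1+2\ell$, with $|\nabla^j\chi|\le C\ell^{-j}$ for $j\le2m$. Put $V=A\chi F$, extended by zero to the unit ball. Since $A=\eta\ell^{2-m}$, item 3 of Lemma 6 gives
$$|\nabla^jV(x)|\le C\eta\,\ell^{1-j}\qquad(|x|\le1+C_1\ell,\ \ 0\le j\le2m).\tag{20}$$

By (5), the function $W=V-(A/L)U^{S_L}$ is smooth on $\mathbb R^N$. By (16), $g=\gamma^{-1}\Delta^mW$ is supported in $\Sigma$, where it equals $\gamma^{-1}\Delta^mV$. Hence $|g|\le C\eta\,\ell^{-N}$.

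The function $W-U^{g\,dx}$ is annihilated by $\Delta^m$ and is $O(1+|x|)$. Its Fourier transform is supported at the origin, so it is a polynomial of degree at most one. Being radial, it is constant. Comparing growth at infinity gives $\int g=-A/L$. Therefore
$$V=U^{g\,dx+(A/L)S_L}+\text{constant},$$
and the measure on the right has mass zero.

**Step 2: replacing $g$ by atoms.** Let $K$ be one of the retained cubes. For $z\in K\cap\mathcal Z$, let $P_z$ be the tensor-product Lagrange polynomial of this grid, of degree $N+1$ in each variable. Put $\beta_z=\int_KP_z\,g$. Then $|\beta_z|\le C\eta$. The measure
$$\tau_K=\sum_{z\in K\cap\mathcal Z}\beta_z\delta_z-g\mathbf 1_K\,dx$$
has total variation at most $C\eta$ and annihilates the polynomials of degree at most $N+1$. It follows that, almost everywhere,
$$|U^{\tau_K}(x)|+\ell\,|\nabla U^{\tau_K}(x)|\le C\eta\ell\,\big(1+\operatorname{dist}(x,K)/\ell\big)^{-N-1}.$$
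When $\operatorname{dist}(x,K)\le\ell$, this uses the zero mass of $\tau_K$ and the Lipschitz property of the norm. Otherwise it follows by expanding $|x-\cdot|$ and its gradient to degree $N+1$ on $K$.

These bounds are summable over the lattice of cubes. So $E=\sum_KU^{\tau_K}$ satisfies
$$|E|\le C\eta\ell,\qquad \operatorname{Lip}(E)\le C\eta .\tag{21}$$
The measure $\sigma=\sum_z\beta_z\delta_z+(A/L)S_L$ has mass zero, and $U^\sigma=V+E+\text{constant}$.

For small $\eta$ we have $|\beta_z|\le1$. Then $\mu=(\omega+\sigma)/Q$ is a probability law of the form (6). For any sum $\omega'$ of $Q$ unit Dirac masses, (2) gives
$$Q^2d(\mu,\omega'/Q)^2-\|\sigma\|^2=\int(V+E)\,d(\omega'-\omega)+\|\omega'-\omega\|^2 .\tag{22}$$

**Step 3: no configuration in the ball of radius $R$ is better than $\omega$.** Let $y\in\operatorname{supp}\omega$ and $|x|\le R$. We claim that
$$(V+E)(x)-(V+E)(y)\ge-C\eta\min(|x-y|,\ell).$$
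For $|x-y|\le\ell$, use the Lipschitz bounds in (20) and (21). For $|x-y|>\ell$, use $V(x)\ge0$, $|V(y)|\le C\eta\ell$ and $|E|\le C\eta\ell$.

If $\omega'$ is supported in $\{|x|\le R\}$, sum this inequality over the matching of Lemma 5. The right side of (22) is then at least $(1-C\eta)\|\omega'-\omega\|^2$. We fix $\eta$ small enough that this is nonnegative.

**Step 4: one distant point is better.** Obtain $\omega'$ from $\omega$ by moving one unit mass from an atom $y$ of $\mu_0$ to a point $x$ with $|x|=\Lambda R$. Then $V(y)=0$, $V(x)\le-cAL/R$, and $\|\omega'-\omega\|^2=|x-y|\le\Lambda R+1$. Since $R\ge1$, the right side of (22) is at most
$$-\frac{cAL}{R}+\Lambda R+C\le\Big(-\frac c{c_\star^2}+\Lambda+C\Big)R .$$
This is negative for small $c_\star$.

The global minimum of (22) is thus negative. By Step 3, no global minimizer is supported in $\{|x|\le R\}$. ∎

### B.7 Proof of Proposition 8

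Let $\mathcal X$ be the complete metric space named in the statement, and write $\kappa=\kappa(N,s)$. Fix $0<\kappa'<\kappa$ and an integer $j$. Let $\mathcal O(\kappa',j)$ be the set of $\mu\in\mathcal X$ such that, for some $Q\ge j$,
$$\min_{\rho(\nu)\le Q^{\kappa'}}d(\mu,\nu)>\min_\nu d(\mu,\nu),$$
where $\nu$ ranges over uniformly weighted $Q$-point measures. Both minima are $1$-Lipschitz in $\mu$ for the distance $d$, and $d^2\le W_1$. Hence $\mathcal O(\kappa',j)$ is open.

We show that it is dense. Finitely supported laws with rational weights are dense in $\mathcal X$. Let $\mu_0$ be such a law, supported in $B(0,b)$; when $s=\infty$ we may assume $b<1$. The energy kernel is homogeneous, so we can apply Lemma 7 after a dilation by $1/b$ and then dilate back. Choose
$$Q_0\asymp\ell^{1-N}\log(1/\ell),\qquad\begin{cases}L_0=2,\quad L=\ell^{-m/(s-1)}&\text{if }s<\infty,\\ L=L_0=\min(2,1/b)&\text{if }s=\infty,\end{cases}$$
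with $Q_0$ a multiple of the denominators of the weights. The hypothesis on $s$ is equivalent to $m/(s-1)<m-2$. Thus $L_0\le L\le c_\star^2A$ for small $\ell$.

As $\ell\to0$, the part of (6) other than $Q_0\mu_0/Q$ has mass $n/Q\to0$. For $s=\infty$ it lies, after dilation, in the closed unit ball. For $s<\infty$ its moment of order $s$ is at most
$$C\,\frac{n+AL^{s-1}}Q\le C\,\frac{\ell^{1-N}}Q\to0 .$$
In both cases $\mu\to\mu_0$ in $\mathcal X$.

Every optimal $Q$-quantizer of $\mu$ has radius larger than
$$b\,c_\star\sqrt{AL}\asymp\ell^{-\frac12\left(m-2+\frac m{s-1}\right)}=\ell^{-(N-1)\kappa},$$
and this exceeds $Q^{\kappa'}$ for small $\ell$. So $\mu\in\mathcal O(\kappa',j)$, which proves density.

By Baire's theorem, the intersection of the sets $\mathcal O(\kappa',j)$ over all $j$ and all rational $\kappa'\in(0,\kappa)$ is a dense $G_\delta$. Each of its elements has the required property. ∎

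### B.8 Proof of Proposition 11

**The optimal error is at most $Q^{-1+o(1)}$.** Since $a>0$, the map $\Phi$ is smooth and its derivatives of each positive order are bounded. Fix $\theta>0$ and an integer $j\ge1/\theta$, and put $t=Q^\theta$. We modify $\mu$ in three stages.

1. Move the mass outside $[-t,t]^N$ to the origin. As all moments are finite, this costs $O(1/Q)$ in the distance $d$.
2. Split $[-t,t]^N$ into $O(t^{2N})$ cubes of side at most $1/t$. By Carathéodory's theorem, the measure on each cube can be replaced by a positive measure with boundedly many atoms in its closure and the same moments up to degree $j$. Taylor's formula for $\Phi$ bounds the total cost by $O(t^{-j})=O(1/Q)$.
3. Round each of the $O(t^{2N})$ weights up or down to a multiple of $1/Q$, keeping their sum equal to one. Since $\|\Phi(x)\|\le|x|^{r/2}$, this costs $O(t^{2N+1}/Q)$.

The result is a uniformly weighted $Q$-point measure, with repeated points allowed. As $\theta$ is arbitrary, $d_Q:=d(\mu,\nu_Q)\le Q^{-1+o(1)}$.

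**Tails.** Fix an integer $j\ge1$. Let $\zeta$ be the characteristic function of a smooth even probability density supported in $B(0,1/j)$, and put $f=(1-\zeta)^j$. Then $0\le f(x)\le C|x|^{2j}$, and $f\ge c$ outside the unit ball.

Moreover, $f-1$ is the Fourier transform of a smooth function supported in the unit ball. The lower bound on $\lambda$ gives $[f(\cdot/R)]\le CR^{-r/2}$ for $R\ge1$. By (7),
$$T_Q(R)\le C\int f(x/R)\,d\nu_Q\le C_j\big(R^{-2j}+d_QR^{-r/2}\big)\qquad(R\ge1).$$
Hence $\rho(\nu_Q)\le C_j\big(Q^{1/(2j)}+(Qd_Q)^{2/r}\big)$. Since $j$ is arbitrary, this proves the bound on the radius.

Given $p$, choose $2j>p$. For $K\ge1$,
$$\int_K^\infty R^{p-1}T_Q\,dR\le CK^{p-2j}+C\,d_Q\,\rho(\nu_Q)^p=CK^{p-2j}+o(1).$$
This proves (9), and the proposition follows. ∎
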